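# A Short Convergence Proof for Stochastic Gradient Search with Deterministic Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Random Direction Kiefer–Wolfowitz (RDKW) algorithm minimizes a function using one or two noisy evaluations per step. Chandramouli, Prabuchandran, Reddy and Bhatnagar described a class of deterministic perturbations for it and stated that the iterates converge almost surely to the local minima. We give a short, self-contained convergence proof that treats the two-simulation and one-simulation algorithms together. One summation by parts turns either algorithm into gradient descent with a vanishing error. A single-step crossing argument then shows that both $J$ and $J+\lambda\|\nabla J\|^2$ converge along the iterates, which forces the gradient to vanish. No convergence theorem for stochastic approximation is invoked. The printed statement needs two provisos: stationary points other than minima must be excluded, and the one-simulation algorithm needs a mild step-size condition that the usual schedules satisfy. Counterexamples show that the statement is false if either proviso is omitted.

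## I. Introduction

In stochastic optimization, the performance $J(\theta)$ of a system with parameter $\theta\in\mathbb R^p$ can be measured only through noisy simulations. One seeks a minimizer of $J$ while running few simulations per update.

In [2], the gradient is approximated by finite differences, at a cost that grows with $p$. The RDKW algorithm [3] and simultaneous perturbation stochastic approximation [4] avoid this growth by moving all coordinates at once in a random direction. In [5], such methods are analyzed along individual sample paths. In [6] and [7], periodic sequences replace the random directions. In [1], the periodic sequences suitable for RDKW are characterized, one of minimal period is constructed, and convergence is stated for the resulting algorithms DSPKW-2C and DSPKW-1C (Theorems 5 and 6 there). In [8], further deterministic sequences are studied.

The proof in [1] estimates the errors over blocks of one period and then appeals to the ordinary differential equation (ODE) method [9, Ch. 2, Thm. 2]. That method interpolates the iterates, compares them with ODE trajectories by Gronwall's inequality, and shows that their limit set is chain transitive. A further argument is needed to conclude that the limit set consists of stationary points [10], [11]. In [12] and [13], the ODE is avoided, but the iterates must be followed through excursions between two thresholds. The proof below uses no blocks, trajectories or excursions. Each of its estimates compares two consecutive iterates.

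Several ingredients are borrowed:

- Removing an oscillating error by summation by parts is classical. It is used for deterministic perturbations in [5], [7], and is an elementary case of the decomposition in [14], recently applied to one-simulation methods in [15].
- Splitting the error into a convergent series and a vanishing part is the decomposition condition of [16].
- The conclusion of our Lemma 2 is known [10], and level crossings are used to prove convergence of function values in [13].

The step we have not seen elsewhere is to run the crossing argument for two functions at once and subtract. This removes the separate excursion argument for $\nabla J\to0$. A function of the same form, with a negative coefficient, appears for other purposes as the forward–backward envelope [17].

The contributions are as follows.

- We prove convergence of both algorithms, for the whole perturbation class of [1], from two short lemmas. The only probabilistic theorem quoted is that an $L^2$-bounded martingale converges almost surely.
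- Under exactly the assumptions of [1], we determine the event on which the two-simulation algorithm converges to the minima.
- We show that the theorems of [1] cannot hold without provisos. In particular, the one-simulation theorem fails as printed even for a convex objective without noise.

## II. Conditions on Deterministic Perturbations

Let $d_n\in\mathbb R^p$, $n\ge0$, be deterministic, and let $D_n=d_nd_n^T-I$. The class considered in [1] is defined by two properties, required for a fixed cycle length $P$ and every $s\ge0$:

**P1.** $\sum_{n=s}^{s+P-1}D_n=0$.

**P2.** $\sum_{n=s}^{s+P-1}d_n=0$.

We collect both in the $p\times(p+1)$ matrices
$$E_n=[\,d_n,\ D_n\,],\qquad S_n=\sum_{j<n}E_j .$$

**Remark 1.** P1 and P2 say that $S_{n+P}=S_n$. The proof uses only the consequence that $S_n$ is bounded, so it also covers aperiodic sequences with this property.

## III. Construction of the Algorithms

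### A. The circulant sequence

Let $u\in\mathbb R^p$ be the vector of ones and let $C=I+uu^T$. The sequence proposed in [1] cycles through the columns of
$$Y=\sqrt{p+1}\;C^{-1/2}[\,I,\ -u\,].$$
These columns sum to zero, and $YY^T=(p+1)C^{-1/2}CC^{-1/2}=(p+1)I$. Hence P1 and P2 hold with $P=p+1$.

### B. Gradient estimation

The simulations return $y_n^\pm=J(\theta_n\pm\delta_nd_n)+M_{n+1}^\pm$, where $M^\pm_{n+1}$ is noise. With step sizes $a_n$ and $b_n=a_n/\delta_n$, the updates are
$$\theta_{n+1}=\theta_n-\tfrac12b_n(y_n^+-y_n^-)\,d_n\qquad\text{(DSPKW-2C)},$$
$$\theta_{n+1}=\theta_n-b_n\,y_n^+\,d_n\qquad\text{(DSPKW-1C)}.$$
We keep these names for any sequence $d_n$ satisfying P1 and P2.

## IV. Convergence Analysis

This section lists the assumptions, proves two lemmas and deduces the two theorems. Norms are Euclidean, and $\theta_n\to G$ means $\operatorname{dist}(\theta_n,G)\to0$. The assumptions of [1] are as follows.

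**A1.** $J$ is Lipschitz with bounded second derivatives, and $\nabla J$ is Lipschitz with constant $L>0$.

**A2.** The numbers $a_n,\delta_n$ are positive and tend to zero, $\sum a_n=\infty$ and $\sum b_n^2<\infty$. Also $a_{n+1}/a_n\to1$ and $b_{n+1}/b_n\to1$.

**A3.** The sequences $d_n$ and $D_n$ are bounded.

**A4.** $\sup_n\|\theta_n\|<\infty$ almost surely.

**A5.** The set $G$ of asymptotically stable equilibria of $\dot\theta=-\nabla J(\theta)$, identified in [1] with the set of local minima of $J$, is compact.

**A6.** For a filtration $\mathcal F_n$ to which $\theta_n$ and $M_n^\pm$ are adapted, the noise is square integrable and, for some constant $K$,
$$\mathbb E[M^\pm_{n+1}\mid\mathcal F_n]=0,\qquad \mathbb E[|M^\pm_{n+1}|^2\mid\mathcal F_n]\le K(1+\|\theta_n\|^2).$$

For DSPKW-1C only, we also need the following condition, which is not in [1].

**A7.** $|b_{n+1}-b_n|\le s_n+o(a_n)$ for some summable sequence $s_n\ge0$.

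**Remark 2.** From A5 we use only that $G$ is closed and consists of local minima. This holds under either description of $G$, because $J$ does not increase along solutions of the ODE. To obtain convergence with probability one, we read A5 as saying that there are no equilibria outside $G$. This holds, for example, if $G$ attracts every solution. The theorems also say what happens without this reading.

**Remark 3.** A7 holds whenever $b_n$ is eventually monotone. It therefore holds for all schedules $a_n=(n+B+1)^{-\alpha}$, $\delta_n=c(n+1)^{-\gamma}$ allowed by A2, including those used in [1]. To our recollection, conditions of this kind already appear in [7].

The first lemma removes the noise and the perturbations.

**Lemma 1.** *Assume A1–A4 and A6, and for DSPKW-1C also A7. Almost surely there is a sequence $x_n$ such that $x_n-\theta_n\to0$ and*
$$x_{n+1}=x_n-a_n\nabla J(x_n)+o(a_n).\tag{1}$$

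*Proof.* Put $\kappa=0$ and $M_n=(M_n^+-M_n^-)/2$ for DSPKW-2C. Put $\kappa=1$ and $M_n=M_n^+$ for DSPKW-1C. The series
$$\sum_n b_nM_{n+1}d_n\qquad\text{and}\qquad\sum_n b_n^2\,(1+|M_{n+1}|)\tag{2}$$
converge almost surely. Indeed, if $M_{n+1}$ is multiplied by $\mathbf 1\{\|\theta_n\|\le R\}$, the first becomes an $L^2$-bounded martingale and the second has finite mean. By A4, on almost every path this truncation changes nothing for some integer $R$. Fix a path on which $\theta_n$ is bounded and both series converge.

Taylor's formula, $J(\theta_n\pm\delta_nd_n)=J(\theta_n)\pm\delta_nd_n^T\nabla J(\theta_n)+O(\delta_n^2)$, puts both algorithms in the form
$$\theta_{n+1}-\theta_n=-a_n\nabla J(\theta_n)-E_nq_n-b_nM_{n+1}d_n+o(a_n),\qquad q_n=\begin{bmatrix}\kappa\, b_nJ(\theta_n)\\ a_n\nabla J(\theta_n)\end{bmatrix}.\tag{3}$$
Here $q_n\to0$, so $\theta_{n+1}-\theta_n\to0$. Since $a_n=\delta_nb_n$, we also have $\theta_{n+1}-\theta_n=O\big(b_n(1+|M_{n+1}|)\big)$. By A1 and $a_{n+1}/a_n\to1$, it follows that
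$$a_{n+1}\nabla J(\theta_{n+1})-a_n\nabla J(\theta_n)=o(a_n),$$
$$b_{n+1}J(\theta_{n+1})-b_nJ(\theta_n)=O\big(|b_{n+1}-b_n|+b_n^2(1+|M_{n+1}|)\big).$$
The second line matters only when $\kappa=1$, and is then controlled by A7 and (2). Thus $q_{n+1}-q_n$ is an absolutely summable sequence plus $o(a_n)$.

Now sum by parts:
$$E_nq_n=(S_{n+1}q_{n+1}-S_nq_n)-S_{n+1}(q_{n+1}-q_n).$$
As $S_n$ is bounded, the first bracket telescopes to a convergent series, and the last term is absolutely summable up to $o(a_n)$. Together with (2), this turns (3) into
$$\theta_{n+1}-\theta_n=-a_n\nabla J(\theta_n)+w_n+o(a_n),\qquad\text{with }\sum_n w_n\text{ convergent}.$$
Set $x_n=\theta_n+\sum_{j\ge n}w_j$. Then $x_n-\theta_n\to0$, so $\nabla J(\theta_n)=\nabla J(x_n)+o(1)$, and (1) follows. ∎

The second lemma is deterministic.

**Lemma 2.** *Assume A1 and A2, and let $x_n$ be a bounded sequence satisfying (1). Let $\Lambda$ be the set of its cluster points at which $\nabla J=0$. If $J(\Lambda)$ has empty interior, then $J(x_n)$ converges and $\nabla J(x_n)\to0$.*

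*Proof.* The numbers $g_n=\|\nabla J(x_n)\|$ are bounded. By (1) and A1,
$$J(x_{n+1})-J(x_n)=-a_ng_n^2+o(a_n),\qquad g_{n+1}\le(1+La_n)g_n+o(a_n).$$
Squaring the inequality gives $g_{n+1}^2-g_n^2\le2La_ng_n^2+o(a_n)$. Hence, for both $\lambda=0$ and $\lambda=1/(4L)$, the bounded sequence $v_n=J(x_n)+\lambda g_n^2$ satisfies
$$v_{n+1}-v_n\le-\tfrac12a_ng_n^2+o(a_n).\tag{4}$$

Suppose that $\liminf v_n<c<\limsup v_n$. Then $v_n\le c<v_{n+1}$ for infinitely many $n$. Along these indices the left side of (4) is positive, so (4) forces $g_n\to0$ and $v_{n+1}-v_n\to0$. Therefore $J(x_n)\to c$ along them, and a convergent subsequence shows that $c\in J(\Lambda)$. Since $J(\Lambda)$ contains no interval, $v_n$ converges.

This holds for both values of $\lambda$. Subtracting, we see that $g_n^2$ converges. Its limit is zero, since otherwise (4) and $\sum a_n=\infty$ would give $v_n\to-\infty$. ∎

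We can now prove the convergence theorems.

**Theorem 3.** *Assume A1–A6, and let $\theta_n$ be generated by DSPKW-2C. If there are no equilibria outside $G$, then $\theta_n\to G$ almost surely. In general, almost surely, $\theta_n\to G$ if and only if no equilibrium outside $G$ is a cluster point of $\theta_n$.*

*Proof.* Take $x_n$ from Lemma 1. It is bounded and has the same cluster points as $\theta_n$. We must show that $\theta_n\to G$ if and only if $\Lambda\subset G$. Necessity holds because $G$ is closed.

Suppose that $\Lambda\subset G$. Each point of $G$ minimizes $J$ on some ball with rational centre and radius, so $J(G)$ is countable. By Lemma 2, every cluster point is stationary, and hence lies in $\Lambda\subset G$. As $\theta_n$ is bounded, $\theta_n\to G$. ∎

**Theorem 4.** *Assume A1–A7. Then the conclusions of Theorem 3 hold for DSPKW-1C.*

*Proof.* The preceding proof uses the algorithm only through Lemma 1. ∎

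**Remark 4.** The lemmas also cover objectives with saddle points. Drop A5, and suppose only that the critical values of $J$ contain no interval. Then, for either algorithm, $J(\theta_n)$ converges and $\theta_n$ approaches the set of stationary points almost surely.

## V. Counterexamples

This section shows that neither proviso can be omitted. In both examples $p=1$, so the circulant sequence is $d_n=(-1)^n$. The noise is zero, and $a_n=1/(n+N)$ with $N$ large.

### A. An equilibrium outside $G$

Define $J$ by
$$J(0)=0,\qquad J'(t)=\frac{t^2(1+t)}{(1+t^2)^{3/2}}.$$
Then A1 and A5 hold with $G=\{-1\}$, and $|J'|\le2$. On $[0,\infty)$ the function $J$ increases and $0\le J(t)\le t^3$. Take $\delta_n=a_n^{1/4}$, with $N$ so large that $\delta_0\le1/64$. Then $b_n=a_n^{3/4}$ decreases, and A2 and A7 hold.

Either algorithm has the form $\theta_{n+1}=F_n(\theta_n)$, where $F_n$ is increasing because $2b_n<1$. Moreover,
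$$F_n(\delta_n)\ge\delta_n-b_nJ(2\delta_n)\ge\delta_n(1-a_n/8)\ge\delta_n(1+a_n)^{-1/4}=\delta_{n+1}.$$
So every starting point $\theta_0\ge\delta_0$ gives $\theta_n\ge\delta_n>0$ for all $n$.

We also have $\theta_n\le\theta_0$. For DSPKW-2C every step is downward. For DSPKW-1C, the downward step $b_nJ(\theta_n+\delta_n)$ at an even $n$ is at least as large as the upward step $b_{n+1}J(\theta_{n+1}-\delta_{n+1})$ that follows. Thus A1–A7 hold, yet the iterates stay at distance at least $1$ from $G$.

### B. Step sizes that violate A7

Let $J(t)=|t|-2$ for $|t|\ge\frac12$, and let $J(t)=\frac32t^2-t^4-\frac{29}{16}$ otherwise. This function is convex and $C^2$, satisfies A1, and has $0$ as its only stationary point. The set $G=\{0\}$ is globally asymptotically stable. Put
$$\varepsilon_n=a_n^{3/4},\qquad t_n=1-d_n\varepsilon_n,\qquad b_n=\frac{\varepsilon_n+\varepsilon_{n+1}+d_na_n}{2-t_n},\qquad\delta_n=\frac{a_n}{b_n}.$$
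Then
$$b_n=2\varepsilon_n+d_na_n+O(n^{-3/2}).\tag{5}$$
Choose $N$ so large that $0<b_n<1$ and $t_n-\delta_n\ge\frac34$ for all $n$. Since $b_n\sim2n^{-3/4}$, A2 holds.

As long as $\theta_n-\delta_n\ge\frac12$, DSPKW-1C reads
$$\theta_{n+1}=\theta_n+b_n(2-\theta_n)d_n-a_n.$$
By the definition of $b_n$, the sequence $t_n$ solves this recursion. Hence
$$\theta_{n+1}-t_{n+1}=(1-b_nd_n)(\theta_n-t_n).$$
By (5), $\sum b_nd_n=+\infty$, so the products $\prod_{j<n}(1-b_jd_j)$ tend to zero and in particular are bounded. For every $\theta_0$ close enough to $t_0$, the iterates therefore remain in this region and converge to $1$. Thus A1–A6 hold, but the limit is not even stationary.

### C. Discussion of results

The first example shows that naming the stable equilibria, as A5 literally does, cannot guarantee convergence to them.

The second example exposes a gap in the proof of Theorem 6 of [1]. That proof shows that the sum of $b_nJ(\theta_n)d_n$ over a cycle is $o(b_n)$. This need not be small compared with the descent term, which has order $a_n=\delta_nb_n$. By (5), the example has $|b_{n+1}-b_n|\sim2a_n$, so $o(a_n)$ in A7 cannot be weakened to $O(a_n)$.

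Both failures occur for an interval of starting points, so random initialization does not remove them.

## VI. Conclusions

Convergence of RDKW with deterministic perturbations follows from one summation by parts and one crossing argument applied to two functions. For two simulations, the proof needs only the assumptions of [1], with $G$ understood to contain all equilibria. For one simulation, the printed theorem is false, and the same proof establishes it under A7. Boundedness of the iterates remains an assumption, as in [1]. It would be interesting to know whether inequality (4) also leads to short proofs of convergence rates.
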